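# On the uniqueness of minimal quasidifferentials for functions with symmetry

Claude

*Autonomous unpublished manuscript*

## Preface

Minimal quasidifferentials are unique up to translation in the plane, but not in general. We determine the compact groups of orthogonal maps which restore uniqueness for all of their invariant functions. In dimension at least three these are exactly the groups whose invariant functions are rotationally symmetric about a common axis.

The function $|\lambda_{\max}|-|\lambda_{\min}|$ on symmetric $n\times n$ matrices has a unique minimal quasidifferential at the origin for $n=2$. For $n\ge3$ it has an unbounded family of them, most of which break its symmetry. On traceless symmetric $3\times3$ matrices, an orthogonally invariant difference of sublinear functions has a unique one if and only if it is convex or concave.

## 0. Introduction

D. Pallaschke and P. Recht [1] tested their steepest descent method on the function
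$$\varphi_n(A)=|\lambda_{\max}(A)|-|\lambda_{\min}(A)|$$
of a real symmetric $n\times n$ matrix, paying particular attention to $n=2$ and $A=0$. Their method takes a quasidifferential as input. This is a pair of compact convex sets which the function does not determine. Since $\varphi_n$ is invariant under orthogonal conjugation, one may hope that the symmetry singles out a smallest pair. We therefore ask:

*Which symmetries force a minimal quasidifferential to be unique up to translation, and is it unique for $\varphi_n$?*

The competing pairs are arbitrary. They are not required to share the symmetry.

Without symmetry the following is known. Minimal pairs exist [2], and in the plane they are unique up to translation (Scholtes [3], Grzybowski [4]). Grzybowski [4] found a counterexample in $\mathbb R^3$, and further ones appear in [5] and [6]. Bauer [7] obtained uniqueness in every dimension for the so-called reduced pairs, which are typical in the sense of Baire category.

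For functions of eigenvalues, convexity and the usual subdifferentials can be read off from the diagonal matrices; see [8], and [9] for a recent general form. This suggests that uniqueness should hold whenever the function depends on only two invariants. That turns out to be false. We prove three results, which to my knowledge are new.

* For $\varphi_2$ the minimal quasidifferential at $0$ is unique. For $n\ge3$ every matrix $C\succeq I$ gives a different one, and it has an invariant translate only if $C$ is scalar (Theorem 1).
* A compact group of orthogonal maps forces uniqueness for all its invariant functions if and only if the dimension is at most two or the group is *axial* in the sense of Section 4 (Theorem 2). In particular, the planar theorem extends to coaxial bodies of revolution in every dimension.
* On traceless symmetric $3\times3$ matrices, every invariant difference of sublinear functions has exactly one invariant minimal quasidifferential. Unless the function is convex or concave, it also has one with no invariant translate (Theorem 3).

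## 1. Minimal quasidifferentials

Let $V$ be a Euclidean space of dimension $N$. A *plane* is a two-dimensional linear subspace, and *homogeneous* means positively homogeneous of degree one.

The directional derivative of a quasidifferentiable function at a given point has the form
$$F(x)=\max_{v\in\underline\partial}\langle v,x\rangle+\min_{w\in\overline\partial}\langle w,x\rangle=g(x)-h(x),$$
where $g$ and $h$ are the support functions of $\underline\partial$ and $-\overline\partial$. Throughout, $F$ denotes such a difference of finite sublinear functions. Its quasidifferentials at $0$ correspond to the elements of
$$\mathcal H(F)=\{h\mid h\text{ and }h+F\text{ are sublinear}\}.$$
Inclusion of pairs becomes the pointwise order, and translation becomes addition of a linear function.

**Definition:** A quasidifferential is *minimal* if $h$ is a minimal element of $\mathcal H(F)$. We say that $F$ has *property* (U) if any two minimal elements differ by a linear function.

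We use two known facts.

I. Below every element of $\mathcal H(F)$ there is a minimal one [2].

II. If $N\le2$, every $F$ has property (U) [3], [4].

By I, property (U) holds exactly when there is an $h_0\in\mathcal H(F)$ such that every $h\in\mathcal H(F)$ satisfies $h\ge h_0+\ell$ for some linear $\ell$.

We shall also need a test for convexity. Let $N\ge2$ and let $\mathcal T$ be the compact set of orthonormal pairs $(x,\xi)$. Write $[x,\xi]$ for the plane spanned by such a pair, and put
$$D^2q(x;\xi)=\liminf_{t\to0}\frac{q(x+t\xi)+q(x-t\xi)-2q(x)}{t^2}.$$
This expression is superadditive in $q$. It does not increase if $q$ is replaced by a local minorant which agrees with $q$ at $x$. The next lemma contains versions of classical arguments of Schwarz and of Finsler.

**Lemma 1:**

(a) A continuous homogeneous function $q$ with $D^2q\ge0$ on $\mathcal T$ is sublinear.

(b) Let $\kappa\ge0$ and $\omega$ be continuous on a compact set, with $\omega>0$ wherever $\kappa=0$. Then $\omega+M\kappa>0$ for all large $M$.

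**Proof:** (a) Otherwise $q(x'+x'')>q(x')+q(x'')$ for some linearly independent $x',x''$. Work in the sector which they generate. Let $\ell$ be linear and equal to $q$ at $x'$ and $x''$, and let $\ell_+$ be linear and positive on the sector. Then $m=\max(q-\ell)/\ell_+$ is positive.

For small $\varepsilon>0$, the function $q-\ell-(m+\varepsilon)\ell_+$ has a negative maximum $-m'$ on the unit arc of the sector, attained at an interior point $x$. So it is at most $-m'|\cdot|$ on the sector, with equality at $x$. This gives $D^2q(x;\xi)\le-m'$ for $\xi$ tangent to the arc, a contradiction.

(b) On the compact set $\{\omega\le0\}$ the function $\kappa$ is bounded away from zero. QED.

For a subspace $\Pi$, let $z$ be the orthogonal projection onto $\Pi^\perp$ and let $d_\Pi(x)=|z(x)|$. Differentiating twice where $z(x)\ne0$, and using $|z(x)|\le1$, we find
$$D^2d_\Pi(x;\xi)\ \ge\ \kappa_\Pi(x,\xi):=|z(x)|^2|z(\xi)|^2-\langle z(x),z(\xi)\rangle^2 .\tag{1}$$
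Where $z(x)=0$, this holds by convexity. The function $\kappa_\Pi$ vanishes exactly when $[x,\xi]\cap\Pi\ne\{0\}$.

## 2. A motivating example

Let $V$ be the space of symmetric $n\times n$ matrices, with $\langle A,B\rangle=\operatorname{tr}AB$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. For $C\succeq I$ define the sublinear functions
$$\begin{aligned}
g_C(A)&=\max\{\lambda_1-\lambda_n,\ \ 2\lambda_1-\langle C,A\rangle,\ \ -\langle C,A\rangle\},\\
h_C(A)&=\max\{0,\ \ -2\lambda_n,\ \ \lambda_1-\lambda_n-\langle C,A\rangle\}.
\end{aligned}$$
The corresponding sets are convex hulls of parallel layers, one or two of which move with $C$. This is in the spirit of the frusta in [5].

**Theorem 1:** For $n\ge2$ and $C\succeq I$ we have $\varphi_n=g_C-h_C$.

(i) The function $\varphi_2$ has property (U), with minimal element $h_I=\max\{0,-2\lambda_2\}$.

(ii) For $n\ge3$ every $h_C$ is minimal, and no two of them are translates. A translate of $h_C$ is orthogonally invariant only if $C$ is scalar. The diameters of the corresponding sets are unbounded.

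**Proof:** Put $c=\langle C,A\rangle$.

* If $A\succeq0$, then $c\ge\operatorname{tr}A\ge\lambda_1+\lambda_n$, so $g_C=\lambda_1-\lambda_n$ and $h_C=0$.
* If $A\preceq0$, then $c\le\lambda_1+\lambda_n$, so $g_C=-c$ and $h_C=\lambda_1-\lambda_n-c$.
* If $\lambda_n\le0\le\lambda_1$, the entries $-c$ and $0$ may be omitted, and the remaining entries differ in pairs by $\lambda_1+\lambda_n$.

In each case $g_C-h_C=\varphi_n$.

We claim that for every $h\in\mathcal H(\varphi_n)$ there are matrices $D,E$ such that, for all $A$,
$$h(A)\ge\max\{0,-2\lambda_n\}+\langle D,A\rangle,\qquad h(A)\ge\lambda_1-\lambda_n+\langle E,A\rangle .\tag{2}$$

Take $D\in\partial h(I)$ and a nonscalar $A$. The slope of $t\mapsto\varphi_n(A+tI)$ drops by $2$ at $t=-\lambda_n$, so the slope of $h(A+tI)$ rises there by at least $2$. Hence
$$k(t)=h(A+tI)-\max\{0,-2(\lambda_n+t)\}-\langle D,A+tI\rangle$$
is convex. For large $t$ we have $0\le k(t)\le h(A)-\langle D,A\rangle$. Thus $k$ is nonincreasing and $k(0)\ge0$. This is the first inequality, and it extends to scalar $A$ by continuity.

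For the second, let $g=h+\varphi_n$ and $E\in\partial g(-I)$. Near $-I$ we have $h=g+\lambda_1-\lambda_n$. So for small $t>0$,
$$h(A)\ge\frac{h(-I+tA)-h(-I)}t\ge\langle E,A\rangle+\lambda_1(A)-\lambda_n(A).$$
This proves (2), and its first inequality proves (i).

Let $n\ge3$, and suppose that $h\in\mathcal H(\varphi_n)$ and $h\le h_C$. Consider
$$\Omega=\{A\mid \lambda_n\le0,\ \ \lambda_1+\lambda_n\ge\langle C,A\rangle\}.$$
On $\Omega$ we have $h_C=\lambda_1-\lambda_n-\langle C,\cdot\rangle$, and on $-\Omega$ we have $h_C=\max\{0,-2\lambda_n\}$. By (2), the functionals $\langle E+C,\cdot\rangle$ and $\langle -D,\cdot\rangle$ are nonpositive on $\Omega$.

For a unit vector $v$, the matrix $vv^T-sI$ belongs to $\Omega$ whenever
$$s\ge s(v):=\frac{v^TCv-1}{\operatorname{tr}C-2}.$$
Over an orthonormal basis, the numbers $s(v)$ add up to $(\operatorname{tr}C-n)/(\operatorname{tr}C-2)<1$. Hence the convex cone generated by $\Omega$ contains $I$. It also contains $-I$, and all $vv^T$, so it is the whole of $V$. Therefore $D=0$ and $E=-C$, and (2) gives $h\ge h_C$. Thus $h_C$ is minimal.

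Finally, $h_C$ vanishes on the positive definite cone and equals $\lambda_1-\lambda_n-\langle C,\cdot\rangle$ on the negative definite cone. This gives the assertions about translates. The diameters are unbounded because $h_C(I)+h_C(-I)=\operatorname{tr}C$. QED.

## 3. A perturbation lemma

The following lemma lowers a quasidifferential in a way that no translation can imitate. It applies when both support functions are curved in all but a small family of planes.

**Lemma 2:** Let $N\ge3$, let $\mathcal Q$ be a compact family of planes, and let $g_0,h_0$ be sublinear. Let $a_1,a_2,a_3$ span a plane $\Pi$ and have sum zero. Assume:

(i) $D^2g_0\ge\kappa$ and $D^2h_0\ge\kappa$ on $\mathcal T$, where $\kappa\ge0$ is continuous and vanishes only if $[x,\xi]\in\mathcal Q$.

(ii) No three-dimensional subspace contains planes $P_1,P_2,P_3\in\mathcal Q$ with $a_i\in P_i$.

Then there is a homogeneous function $p$ such that $g_0+p$ and $h_0+p$ are sublinear and
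$$p(a_1)+p(a_2)+p(a_3)<0 .$$

**Proof:** By (ii), $\Pi\notin\mathcal Q$. Let $\mathcal P$ be the compact family of those $P\in\mathcal Q$ with $P\cap\Pi\ne\{0\}$. For $P\in\mathcal P$ the projection $z(P)$ is a line in $\Pi^\perp$, which depends continuously on $P$. By (1), the function $\kappa+\kappa_\Pi$ vanishes only if $[x,\xi]\in\mathcal P$.

*Step 1: a linear function on each plane of $\mathcal P$.* The sets
$$Z_i=\{z(P)\mid a_i\in P\in\mathcal P\}$$
are closed in the projective space of $\Pi^\perp$. They have no common point $\zeta$, since $\Pi+\zeta$ would violate (ii). Choose a smooth partition of unity $\theta_1,\theta_2,\theta_3$ on this projective space with $\theta_j=0$ on $Z_j$. Let $b_j\in\Pi$ satisfy $\langle b_j,a_i\rangle=-1$ for both $i\ne j$, and put $L=\sum_j\theta_jb_j$. Then
$$\langle L(z(P)),a_i\rangle=-1\qquad\text{whenever }a_i\in P\in\mathcal P.\tag{3}$$

*Step 2: a smooth majorant.* By (3) and compactness, there is a homogeneous function $\chi$, smooth off $0$, with $\chi(a_i)<0$ for each $i$ and
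$$\chi(a)>\langle L(z(P)),a\rangle\qquad(P\in\mathcal P,\ a\in P\cap\Pi,\ |a|=1).$$
Indeed, on the unit sphere one can take a large constant with three narrow dips to slightly negative values.

Now add $Md_\Pi^2/|\cdot|$ to $\chi$. This does not change $\chi$ on $\Pi$. At points $x\in\Pi$ it raises $D^2\chi(x;\xi)$ by $2M|z(\xi)|^2$, and $z(\xi)\ne0$ if $[x,\xi]\in\mathcal P$. For large $M$, Lemma 1(b) and compactness give $\eta,\rho>0$ such that
$$\chi(x)\ge\langle L(z(P)),x\rangle+2\eta|x|\qquad(x\in P\in\mathcal P),\tag{4}$$
$$D^2\chi(x;\xi)>0\qquad([x,\xi]\in\mathcal P,\ d_\Pi(x)\le\rho).\tag{5}$$

*Step 3: gluing.* Choose a smooth $T:\mathbb R\to\mathbb R$ with $T\le-\eta$ and with $T(s)=s$ for $s\le-2\eta$. For $x\notin\Pi$ put
$$\psi(x)=\chi(x)+|x|\;T\!\left(\frac{\langle L(\mathbb Rz(x)),x\rangle-\chi(x)}{|x|}\right).$$
This function is smooth and homogeneous. By (4) it agrees with a linear function on $P\setminus\Pi$ for each $P\in\mathcal P$. For some constant $K$ it satisfies
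$$\chi-K|\cdot|\le\psi\le\chi-\eta|\cdot| .$$
With $R=K/\rho$, define
$$q=\max\{\psi,\ \chi-Rd_\Pi\}\ \text{ off }\Pi,\qquad q=\chi\ \text{ on }\Pi .$$
At a unit vector $x$, the first entry can be active only if $d_\Pi(x)\ge\eta/R$, and the second only if $d_\Pi(x)\le\rho$. In particular $q$ is continuous.

Choose $\delta>0$ with $\sum_i(\chi(a_i)+\delta|a_i|)<0$, and let
$$p=2d_\Pi+\varepsilon\,(q+\delta|\cdot|),\qquad 0<\varepsilon\le1/R .$$
Then $\sum_ip(a_i)<0$.

*Step 4: convexity.* Let $(x,\xi)\in\mathcal T$. If $q(x)=\psi(x)$, then
$$D^2(h_0+p)\ge\kappa+\kappa_\Pi+\varepsilon(D^2\psi+\delta)\qquad\text{at }(x,\xi).$$
On the compact set $\{d_\Pi(x)\ge\eta/R\}$ we have $D^2\psi=0$ wherever $\kappa+\kappa_\Pi=0$. By Lemma 1(b), the right side is positive on that set for small $\varepsilon$.

If $q(x)=\chi(x)-Rd_\Pi(x)$, then, since $2-\varepsilon R\ge1$,
$$D^2(h_0+p)\ge\kappa+\kappa_\Pi+\varepsilon D^2\chi\qquad\text{at }(x,\xi).$$
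By (5) and Lemma 1(b), the right side is positive on $\{d_\Pi(x)\le\rho\}$ for small $\varepsilon$.

So $h_0+p$ is sublinear by Lemma 1(a). The same estimates apply to $g_0+p$. QED.

Symmetry itself supplies the curvature required in (i). Let $G$ be a closed subgroup of $O(V)$, with Lie algebra $\mathfrak g$. Denote by
$$\nu_y=\{x\in V\mid\langle Xy,x\rangle=0\text{ for all }X\in\mathfrak g\}$$
the normal space at $y$ of the orbit $Gy$. Since every $X$ is skew, $y\in\nu_y$, and $x\in\nu_y$ is equivalent to $y\in\nu_x$.

**Lemma 3:** Let $Y$ be a nonempty compact $G$-invariant set, and let $q(x)=\max_{y\in Y}\langle y,x\rangle$. Then $D^2q\ge\kappa_Y$ for a continuous $\kappa_Y\ge0$ which vanishes only if $[x,\xi]\subset\nu_y$ for some $y\in Y$.

**Proof:** Give $\mathfrak g$ the Hilbert–Schmidt product, and define $J(y,x)\in\mathfrak g$ by $\langle J(y,x),X\rangle=\langle Xy,x\rangle$. Let $r>0$ bound the norms of the points of $Y$.

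If $y$ attains the maximum at $x$, then $J(y,x)=0$. From $q(x\pm t\xi)\ge\langle e^{\pm tX}y,x\pm t\xi\rangle$ we obtain
$$D^2q(x;\xi)\ge2\langle Xy,\xi\rangle+\langle X^2y,x\rangle\ge2\langle J(y,\xi),X\rangle-r|X|^2 .$$
Taking $X=J(y,\xi)/r$, we see that
$$\kappa_Y(x,\xi)=\frac1r\min_{y\in Y}\left(|J(y,x)|^2+|J(y,\xi)|^2\right)$$
has the required properties. QED.

## 4. A uniqueness theorem

**Definition:** The group $G$ is *axial* if there is a unit vector $e$ such that any two points with the same norm and the same inner product with $e$ lie in one orbit.

Groups which are transitive on the unit sphere are axial. So is orthogonal conjugation of symmetric $2\times2$ matrices, with $e=I/\sqrt2$.

**Theorem 2:** For a closed subgroup $G$ of $O(V)$ the following are equivalent:

(i) Every $G$-invariant difference of sublinear functions has property (U).

(ii) $N\le2$, or $G$ is axial.

**Proof:** By II we may assume $N\ge3$.

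**(ii) implies (i).** As in the planar theory [3], [7], we start from a Jordan decomposition. Let $F$ be invariant. The function $u(t)=F(te+w)$ is the same for all unit vectors $w\perp e$. Write $u''=\mu_+-\mu_-$ for the Jordan decomposition of its second derivative.

For $h\in\mathcal H(F)$ and $g=h+F$, put $h_w(t)=h(te+w)$ and $g_w(t)=g(te+w)$. Since both are convex,
$$h_w''\ge\mu_-,\qquad g_w''\ge\mu_+ .\tag{6}$$
A convex function $k$ on $\mathbb R$ has asymptotes at both ends exactly when $\int(1+|t|)\,dk''<\infty$. This holds for $h_w$, because $h_w(t)-h(te)$ is bounded, and likewise for $g_w$.

Choose $\eta$ with $\eta''=\mu_-$. By (6), the convex functions $\eta$ and $\eta+u$ have asymptotes at both ends. Add a constant to $\eta$ so that the least of the four intercepts of these asymptotes is zero.

The intercept of the tangent to a convex function at $t$ increases for $t<0$ and decreases for $t>0$, and it tends to the intercepts of the asymptotes. Thus all supporting lines $at+b$ of $\eta$ and of $\eta+u$ have $b\ge0$, and their coefficients are bounded. Consequently
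$$h_0(te+z)=\sup\{at+b|z|\ :\ s\mapsto as+b\text{ supports }\eta\}\qquad(z\perp e)$$
is sublinear, and $h_0(te+w)=\eta(t)$. Define $g_0$ from $\eta+u$ in the same way. Then $g_0-h_0=F$, so $h_0\in\mathcal H(F)$.

Replacing $e$ by $-e$ or $F$ by $-F$ if necessary, we may assume that the zero intercept belongs to $\eta$ at $+\infty$. That is, $\eta(t)-at\to0$ as $t\to+\infty$, for some $a$.

Let $h\in\mathcal H(F)$ be arbitrary and take $v\in\partial h(e)$. For each $w$ the function
$$k_w(t)=\big[h(te+w)-\langle v,te+w\rangle\big]-\big[\eta(t)-at\big]$$
is convex by (6). For $t\ge0$ the first bracket lies between $0$ and $h(w)-\langle v,w\rangle$, and the second tends to zero. Hence $k_w$ is nonincreasing with a nonnegative limit, so $k_w\ge0$.

The vector $v$ does not depend on $w$. Homogeneity and continuity therefore give
$$h\ge h_0+\langle v-ae,\cdot\rangle ,$$
which is property (U).

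**(i) implies (ii).** Suppose that $G$ is not axial, and let $c=\min_y\dim\nu_y$ be the least codimension of an orbit. If $c=1$, an orbit is open and closed in a sphere, so $G$ is transitive on it and hence axial. Thus $c\ge2$.

*Case $c\ge3$.* We construct a nonconvex invariant $F$ such that, for each of $N$ independent directions, some element of $\mathcal H(F)$ vanishes along that direction.

By averaging a bump function we obtain a smooth, nonconstant invariant function $s$ on the unit sphere. Extend it to be constant on rays. Choose a unit vector $x_0$ with $\nabla s(x_0)\ne0$, and subtract a constant so that $s(x_0)=0$. Put $\xi_0=\nabla s(x_0)/|\nabla s(x_0)|$ and $P_0=[x_0,\xi_0]$.

The action map $G\times P_0\to V$ has rank at most $N-c+2<N$ everywhere. By Sard's theorem there is a basis $u_1,\dots,u_N$ of $V$ outside its image. Let $\mathcal K\subset\mathcal T$ be the compact set of pairs whose span contains some $u_j$. It contains no pair $(\gamma x_0,\pm\gamma\xi_0)$ with $\gamma\in G$. Hence there are $\delta\in(0,1)$ and an invariant neighbourhood $U$ of $Gx_0$ in the sphere, on which $\nabla s\ne0$, such that
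$$\langle\nabla s(x),\xi\rangle^2\le(1-\delta)|\nabla s(x)|^2\qquad((x,\xi)\in\mathcal K,\ x\in U).$$

Choose a smooth invariant $\beta\ge0$, supported in $U$, with $\beta|\nabla s|^2\le1+\delta$ and with equality at $x_0$. Extend it to be constant on rays, and put
$$F(x)=|x|\left(1+\varepsilon^2\beta(x)\cos\frac{s(x)}\varepsilon\right).$$
Uniformly on $\mathcal T$,
$$D^2F(x;\xi)=1-\beta(x)\cos\frac{s(x)}{\varepsilon}\;\langle\nabla s(x),\xi\rangle^2+O(\varepsilon).$$
This equals $-\delta+O(\varepsilon)$ at $(x_0,\xi_0)$ and is at least $\delta^2+O(\varepsilon)$ on $\mathcal K$. Fix $\varepsilon$ so small that $F$ is not convex and $D^2F>0$ on $\mathcal K$.

By (1) and Lemma 1, we have $Md_{\mathbb Ru_j}\in\mathcal H(F)$ for all $j$ and large $M$. If (U) held, a minimal $h_0$ would therefore satisfy $h_0(u_j)+h_0(-u_j)\le0$ for every $j$. Its convex set would have width zero in $N$ independent directions, so it would be a point. Then $h_0$ would be linear and $F$ convex, a contradiction.

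*Case $c=2$.* Call $a$ *regular* if $\dim\nu_a=2$. The other points form a proper algebraic subset of $V$.

If $a$ is regular, each skew form $\langle X\cdot,\cdot\rangle$ vanishes on a basis $a,b$ of $\nu_a$, and hence on all of $\nu_a$. It follows that
$$\nu_x=\nu_a\qquad\text{for every regular }x\in\nu_a.\tag{7}$$

We first show that there are regular $a_1,a_2$ with $\nu_{a_1}\cap\nu_{a_2}=\{0\}$. Planes which meet pairwise in nonzero vectors either share a line or lie in a common three-dimensional space. Suppose this happens for the planes $\nu_a$.

* If they share a line $\mathbb Re$, then $\nu_e$ contains all regular points, so $\mathfrak ge=0$.
* If they lie in a three-dimensional space, then $N=3$. The algebra $\mathfrak g$ is a nonzero proper subalgebra of $\mathfrak{so}(3)$, and again $\mathfrak ge=0$ for some $e\ne0$.

In either case the identity component of $G$ fixes $e$ and has an orbit of dimension $N-2$. It is then transitive on the connected unit sphere of $e^\perp$. So $G$ is axial, contrary to assumption.

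Now fix a regular orbit $Y$ and put
$$h_0(x)=\max_{y\in Y}\langle y,x\rangle,\qquad g_0(x)=|x|,\qquad F=g_0-h_0 .$$
We show that $h_0$ is minimal. Let $\Sigma=\nu_a$ with $a$ regular. By (7), $Y$ meets $\Sigma$ orthogonally, so $Y\cap\Sigma$ is finite. For regular $x\in\Sigma$, every maximizing $y$ lies in $\nu_x=\Sigma$. Such $x$ are dense in $\Sigma$, so $h_0$ is piecewise linear on $\Sigma$.

Let $h\in\mathcal H(F)$ with $h\le h_0$, and put $k=h-h_0$. Along a line in $\Sigma$ which misses the origin, $k$ is convex between finitely many points. Its slope cannot drop at these points, because $k+|\cdot|=h+F$ is convex. Thus $k$ is sublinear and nonpositive on $\Sigma$, so it vanishes there. Regular points are dense in $V$, so $h=h_0$.

Finally, apply Lemma 2 with $\mathcal Q=\{\nu_y\mid y\in Y\}$ and $a_3=-a_1-a_2$. Assumption (i) holds with $\kappa=\min\{1,\kappa_Y\}$, by Lemma 3. By (7), planes $P_1\ni a_1$ and $P_2\ni a_2$ of $\mathcal Q$ must be $\nu_{a_1}$ and $\nu_{a_2}$. These span a four-dimensional space, so (ii) holds.

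We obtain $h_0+p\in\mathcal H(F)$ with $\sum_ip(a_i)<0$. Since $\sum_ia_i=0$, the function $p$ has no linear minorant. Hence (U) fails. QED.

## 5. A further example

Let $V$ be the five-dimensional space of traceless real symmetric $3\times3$ matrices, and let $G$ be the group of orthogonal conjugations. The diagonal matrices form a plane $\Sigma$, so the restriction of any $F$ to them has property (U). On $V$ itself this property survives only in the trivial cases.

**Theorem 3:** Let $F$ be an invariant difference of sublinear functions on this space $V$.

(i) Exactly one minimal element of $\mathcal H(F)$ is invariant.

(ii) If $F$ is convex or concave, it has property (U). Otherwise $\mathcal H(F)$ has a minimal element with no invariant translate.

**Proof:** (i) Let $\eta$ be minimal in $\mathcal H(F|_\Sigma)$. By II, permuting the coordinates changes $\eta$ by a linear function. After averaging we may therefore assume that $\eta$ is symmetric.

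A symmetric convex function of the eigenvalues is a convex function of the matrix [8]. Applying this to $\eta$ and $\eta+F|_\Sigma$, we get $h_0=\eta\circ\lambda\in\mathcal H(F)$.

If $h\in\mathcal H(F)$ is invariant, then $h|_\Sigma\ge\eta+\ell$ for some linear $\ell$. Averaging over permutations removes $\ell$, so $h\ge h_0$.

If $h\in\mathcal H(F)$ is arbitrary and $h\le h_0$, the $G$-average of $h$ is therefore equal to $h_0$. By continuity $h=h_0$. Thus $h_0$ is minimal, and it is the only invariant minimal element.

(ii) For convex $F$ the element $0$, and for concave $F$ the element $-F$, lies below a translate of every member of $\mathcal H(F)$. This gives (U).

Suppose that $F$ is neither convex nor concave. Then $h_0$ and $g_0=h_0+F$ are nonzero. Since $G$ acts irreducibly, their convex sets have $0$ as an interior point. We apply Lemma 3 to the boundaries of these sets.

Here $\nu_y$ consists of the matrices which commute with $y$, and a nonzero $y\in V$ has a simple eigenvalue. So assumption (i) of Lemma 2 holds for the compact family $\mathcal Q$ of planes whose elements have a common eigenvector.

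We next choose $a_1,a_2,a_3\in V$ with sum zero such that:

(∗) For every choice of eigenvectors $v_i$ of $a_i$, with eigenvalues $\alpha_i$, the vectors $v_1,v_2,v_3$ are linearly independent, no two of them are orthogonal, and $\alpha_1+\alpha_2+\alpha_3\ne0$.

Take $a_1=\operatorname{diag}(d_1,d_2,d_3)$ with distinct entries and trace zero, and let
$$a_2=\varepsilon b,\qquad b=\begin{pmatrix}0&1&2\\1&0&3\\2&3&0\end{pmatrix},\qquad a_3=-a_1-a_2 .$$
The matrix $b$ is invertible. None of its eigenvectors $v$ has a zero coordinate, since that would force two off-diagonal entries in one row to have equal modulus. In particular its eigenvalues are simple.

The matrix $a_3$ has eigenvalues $-d_k+O(\varepsilon^2)$, with eigenvectors
$$w_k=e_k+\varepsilon\sum_{l\ne k}\frac{b_{lk}}{d_k-d_l}\,e_l+O(\varepsilon^2).$$
For small $\varepsilon>0$ this gives every assertion of (∗), except possibly the independence of $e_k,v,w_k$ with the same index $k$. If $j,l$ are the other two indices, the relevant determinant is
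$$\pm\varepsilon\left(\frac{\langle v,e_j\rangle\, b_{lk}}{d_k-d_l}-\frac{\langle v,e_l\rangle\, b_{jk}}{d_k-d_j}\right)+O(\varepsilon^2).$$
The bracket is nonzero if the ratios $(d_k-d_j)/(d_k-d_l)$ avoid finitely many values. Choosing the $d_k$ accordingly, and then $\varepsilon$ small, we obtain (∗).

We verify assumption (ii) of Lemma 2. By (∗), the plane $\Pi$ spanned by the $a_i$ is not in $\mathcal Q$. Suppose that $\Pi+\mathbb Rx_0$, with $x_0\notin\Pi$, contains planes $P_i\ni a_i$, where the elements of $P_i$ have the common eigenvector $v_i$.

Each $P_i$ meets $x_0+\Pi$ in a line parallel to $a_i$. Let $x_{ij}$ be the intersection of the $i$-th and $j$-th lines. The only linear relation among the $a_i$ is $\sum_i a_i=0$, so there is a single number $t$ with
$$x_{12}-x_{31}=ta_1,\qquad x_{23}-x_{12}=ta_2,\qquad x_{31}-x_{23}=ta_3 .$$

The vectors $v_i$ and $v_j$ are nonorthogonal eigenvectors of $x_{ij}$, so they belong to the same eigenvalue. Along the $i$-th side of the triangle the eigenvalue of $v_i$ changes by $t\alpha_i$. Going once around gives $t(\alpha_1+\alpha_2+\alpha_3)=0$, and hence $t=0$.

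Now the three points coincide, and one eigenspace of this matrix contains the basis $v_1,v_2,v_3$. The matrix is scalar and traceless, so it is zero. This contradicts $0\notin x_0+\Pi$.

Lemma 2 and I now give a minimal $h\in\mathcal H(F)$ with
$$\sum_ih(a_i)<\sum_ih_0(a_i).$$
Translation does not change the left side, and every invariant element of $\mathcal H(F)$ is at least $h_0$. So no translate of $h$ is invariant. QED.

**Remark:** On traceless matrices $\varphi_3=\lambda_1+\lambda_3=-\lambda_2$, so Theorem 3 applies to the middle eigenvalue. For traceless $n\times n$ matrices with $n\ge4$, Theorem 2 shows that (U) fails for some invariant functions. I do not know whether it fails for all those which are neither convex nor concave.
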